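# Modulus-Based Matrix Splitting for Nonlinear Complementarity Problems with Monotone Source Terms of Arbitrary Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the modulus-based matrix splitting method of Xie and Xu without a global bound on the derivative of the source term. The source is diagonal, continuous and nondecreasing. It has a linear lower bound on the negative half-line and may grow arbitrarily fast on the positive one. For a class of splittings containing all $H$-splittings of $H_+$-matrices, some fixed parameter gives a linear convergence estimate, uniform over all initial vectors, if and only if the source is calm at the positive components of the solution. Slowly increasing parameters give convergence without calmness. If the source is Lipschitz continuous below a computable vector, we obtain explicit conditions that strictly extend the main theorem of Xie and Xu. For diagonal splitting matrices, the resulting parameter range is exact in a worst-case sense, under a mild normalization.

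## 1. Introduction

Let $A\in R^{n\times n}$, $q\in R^n$ and a continuous mapping $\Phi:R^n\to R^n$ be given. We are concerned with the nonlinear complementarity problem (NCP)

$$u\ge 0,\qquad F(u):=Au+\Phi(u)+q\ge 0,\qquad u^TF(u)=0. \tag{1}$$

Unless otherwise stated, $\Phi$ is diagonal, that is, $\Phi_i(u)=\Phi_i(u_i)$.

Such problems come from the discretization of obstacle and free boundary problems with reaction terms [1]. Typical terms are $\exp(t)$ and $t^p$ with $p\neq1$, and none of them has a bounded derivative on $(0,\infty)$.

Bai [2] introduced modulus-based matrix splitting methods for linear complementarity problems; see [3] for a recent survey. They were carried over to (1) in [4, 5] and refined in [6, 7]. Wu and Li [8] found a variant that needs no auxiliary variable, and Xie and Xu [9] adapted it to (1). Later work on this variant and its vertical analogues includes [10–12]. As far as we know, the global convergence theorems for nonlinear problems in this literature all assume a bounded derivative or a global Lipschitz condition. Non-Lipschitz diagonal terms have been handled by other algorithms, such as the regularized projection method of Alefeld and Chen [13].

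The closest result to ours is the main theorem of [9], Theorem 4 there. Let $A=M-N$ be an $H$-splitting of an $H_+$-matrix, let $\hat D=\operatorname{diag}(A)$ and $D=\operatorname{diag}(d_i)$, and let $\Omega$ be the parameter matrix of the method. That theorem gives convergence if

$$0\le\Phi_i'\le d_i\ \text{ on } R,\qquad \Omega\ge\hat D,\qquad \langle M\rangle-|N|-D\ \text{ is an } M\text{-matrix}. \tag{2}$$

Thus the derivative must be both bounded and small.

We show that the same iteration, with a suitable $\Omega$, needs neither property. A *lower* bound on $\Phi$ already controls the iterates from both sides, so $\Omega$ can be chosen independently of the initial vector, however fast $\Phi$ grows. For continuous nondecreasing $\Phi_i$ with a linear lower bound on $(-\infty,0]$, we prove the following.

- For the stable splittings of Definition 2, we characterize the sources for which a fixed parameter gives a uniform linear estimate. Slowly increasing parameters give convergence for all of these sources (Theorem 3).
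- We replace (2) by explicit conditions that bound the slope of $\Phi_i$ only to the left of a computable number $w_i$ (Theorem 4 and Corollary 2). For $H$-splittings of $H_+$-matrices the slope bound may be arbitrarily large, provided that $\Omega\ge\hat D+D$.
- If $A$ is an $H_+$-matrix, $M$ is positive diagonal and $\Omega+M\ge\hat D$, we find the exact parameter range for the class of problems whose slopes are bounded by $D$ to the left of the solution of the comparison problem (Theorem 5).

Section 2 contains the preliminaries and the method. The convergence theorems are proved in Section 3. Section 4 gives examples, and Section 5 concludes.

## 2. Modulus-Based Matrix Splitting Iteration Method

Inequalities, absolute values, maxima and minima are taken entrywise. We write $x_+=\max(x,0)$ and $\mathbf 1=(1,\dots,1)^T$. The comparison matrix $\langle B\rangle$ has diagonal entries $|b_{ii}|$ and off-diagonal entries $-|b_{ij}|$.

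A $Z$-matrix has nonpositive off-diagonal entries, and an $M$-matrix is a $Z$-matrix with a nonnegative inverse. If $\langle B\rangle$ is an $M$-matrix, then $B$ is an $H$-matrix; it is an $H_+$-matrix if its diagonal is also positive. We call $A=M-N$ an $H$-splitting if $\langle M\rangle-|N|$ is an $M$-matrix.

A norm is *absolute* if $\|x\|=\|\,|x|\,\|$. Examples are the Euclidean norm and $\|x\|_v=\max_i|x_i|/v_i$ for $v>0$. Matrix norms are the induced ones. Let $\mathcal D$ be the set of diagonal matrices with diagonal entries in $[0,1]$.

**Lemma 1** (see [14, 15]). *A $Z$-matrix $B$ is an $M$-matrix if and only if $Bv>0$ for some $v>0$. Every $H$-matrix $B$ is nonsingular and satisfies $|B^{-1}|\le\langle B\rangle^{-1}$.*

**Lemma 2** (see [16]). *For an absolute norm, $\|\operatorname{diag}(s_i)\|=\max_i|s_i|$.*

**Definition 1.** A diagonal mapping $\Phi$ is a *monotone source* if each $\Phi_i$ is continuous and nondecreasing on $R$ and, for some $\ell>0$,

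$$\Phi_i(t)\ge\Phi_i(0)+\ell t\qquad(t\le0,\ i=1,\dots,n). \tag{3}$$

We call $\Phi_i$ *calm* at $t_0$ if $\Phi_i(t)-\Phi_i(t_0)=O(|t-t_0|)$ as $t\to t_0$.

Condition (3) follows from (2). It does not restrict problem (1), which involves only nonnegative arguments: one can always set $\Phi_i(t)=\Phi_i(0)$ for $t<0$ before iterating.

**Definition 2.** Put $R_\Theta=(I-\Theta)M+\Theta A$. The splitting $A=M-N$ is *stable* if there are an absolute norm and numbers $\tau,\mu>0$ such that

$$\|I-\tau R_\Theta\|\le1-\tau\mu\qquad(\Theta\in\mathcal D). \tag{4}$$

This is a logarithmic norm condition [17]. By convexity, (4) remains true when $\tau$ is decreased. The case $\Theta=0$ shows that the eigenvalues of $M$ have positive real parts, so $\omega I+M$ is nonsingular for all $\omega>0$.

**Lemma 3.** *The splitting $A=M-N$ is stable in each of the following cases.*

*(a) $A$ and $M$ have positive diagonals, and $\langle A\rangle v>0$ and $\langle M\rangle v>0$ for some $v>0$. The norm is $\|\cdot\|_v$. This case includes every $H$-splitting of an $H_+$-matrix.*

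*(b) $\|N\|_2<\lambda_{\min}\big((A+A^T)/2\big)$. The norm is $\|\cdot\|_2$.*

*Proof.* (a) Choose $\mu>0$ with $\langle A\rangle v\ge\mu v$ and $\langle M\rangle v\ge\mu v$. For small $\tau$, both $|I-\tau A|v$ and $|I-\tau M|v$ are at most $(1-\tau\mu)v$. Taking convex combinations of rows gives (4).

For an $H$-splitting of an $H_+$-matrix, $K=\langle M\rangle-|N|$ has a positive diagonal. Hence $m_{ii}$ has the sign of $a_{ii}=m_{ii}-n_{ii}$. Since $K\le\langle A\rangle$ and $K\le\langle M\rangle$, any $v>0$ with $Kv>0$ can be used.

(b) Let $2\mu$ be the difference of the two sides. From $R_\Theta=A+(I-\Theta)N$ we get $x^TR_\Theta x\ge2\mu\|x\|_2^2$. Hence, for small $\tau$,

$$\|I-\tau R_\Theta\|_2^2\le1-4\tau\mu+\tau^2(\|A\|_2+\|N\|_2)^2\le(1-\tau\mu)^2.\qquad\square$$

Let $\Omega=\operatorname{diag}(\omega_i)$ be positive diagonal, and suppose that $P=\Omega+M$ is nonsingular. Following [8, 9], define $T:R^n\to R^n$ by

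$$P\,T(u)=Nu+|F(u)-\Omega u|-\Phi(u)-q. \tag{5}$$

The next theorem is a one-sided version of a representation of the minimum function used by Chen and Xiang [18]. It does not require $\Phi$ to be diagonal.

**Theorem 1.** *(a) The fixed points of $T$ are the solutions of (1), and*

$$P\,T(u)=Pu-2\min\{\Omega u,F(u)\}=\max\{(M-\Omega)u,\ Pu-2F(u)\}. \tag{6}$$

*(b) Let $u\in R^n$ and $z\ge0$. Suppose that a matrix $J$ and a vector $c$ satisfy*

$$F(u)\ge(A+J)(u-z)+c,\quad\text{with equality in each row } i \text{ with } z_i>0. \tag{7}$$

*Then, with $x=u-z$, there is $\Theta\in\mathcal D$ such that*

$$P\,(T(u)-z)=(I-\Theta)(M-\Omega)x+\Theta(P-2A-2J)x-2\Theta c. \tag{8}$$

*Proof.* (a) Substitute $Nu-\Phi(u)-q=Mu-F(u)$ into (5) and use $|a-b|=a+b-2\min\{a,b\}$. This gives (6). The equation $\min\{\Omega u,F(u)\}=0$ is equivalent to (1).

(b) Put $r=\min\{\Omega u,F(u)\}$ and $f=(A+J)x+c$. Since $\Omega u\ge\Omega x$ and $F(u)\ge f$, we have $r\ge\min\{\Omega x,f\}$. If $z_i=0$, then $r_i\le\omega_ix_i$. If $z_i>0$, then $r_i\le f_i$. In both cases $r_i$ lies between $\omega_ix_i$ and $f_i$. Thus $r=(I-\Theta)\Omega x+\Theta f$ for some $\Theta\in\mathcal D$, and (8) follows from (6). $\square$

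For $z=0$, hypothesis (7) is only a lower bound on $F$. This is why the growth of $\Phi$ will play no role.

**Method 1** (see [9]). Choose $u^0\in R^n$ and compute $u^{k+1}=T(u^k)$ from (5) for $k=0,1,2,\dots$.

Each step takes one evaluation of $\Phi$ and one linear solve with $P$. The choice $M=A$ gives the modulus iteration, while diagonal and triangular $M$ give the Jacobi, Gauss–Seidel, SOR and AOR versions. For $M=\Omega$ one obtains the projection iteration $u^{k+1}=(u^k-\Omega^{-1}F(u^k))_+$. In general, however, the iterates need not be nonnegative.

## 3. Convergence Theory

We first treat stable splittings with $\Omega=\omega I$, and then derive explicit conditions for $H_+$-matrices.

For a stable splitting, fix the norm and the constants in (4), and put

$$p_\omega(x)=\|x+Mx/\omega\|.$$

If $\omega\ge2\|M\|$, then

$$\tfrac12\|x\|\le p_\omega(x)\le\tfrac32\|x\|. \tag{9}$$

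For $L>0$, let $\mathcal J(L)$ be the set of matrices $J$ with $\|I-\Theta J/L\|\le1$ for all $\Theta\in\mathcal D$. Such matrices satisfy $\|\Theta J\|\le2L$. By Lemma 2, $\mathcal J(L)$ contains all diagonal matrices with diagonal entries in $[0,L]$. With $\kappa=\max_{\Theta\in\mathcal D}\|R_\Theta\|$, set

$$\bar\omega(L)=\max\{2\|M\|,\ 4/\tau,\ 4L,\ 4(\kappa+2L)\|M\|/\mu\}.$$

Since $\tau\mu\le1$, we have $3/4\le1-\mu/\omega<1$ for $\omega\ge\bar\omega(L)$.

**Lemma 4.** *Let the splitting be stable, and let $\Omega=\omega I$ with $\omega\ge\bar\omega(L)$. If (7) holds with $z\ge0$ and $J\in\mathcal J(L)$, then*

$$p_\omega(T(u)-z)\le\Big(1-\frac\mu\omega\Big)p_\omega(u-z)+\frac{2\|c\|}{\omega}. \tag{10}$$

*Proof.* Divide (8) by $\omega$ and take norms. The last term contributes at most $2\|c\|/\omega$. The sum of the other two terms is affine in $\Theta$, so it suffices to bound its norm when $\Theta$ has diagonal entries in $\{0,1\}$.

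For such $\Theta$, put $E=R_\Theta+\Theta J$ and $y=Px/\omega$. Then $\|y\|=p_\omega(x)$ and $x=y-Mx/\omega$. The sum in question equals

$$\frac1\omega(2\Theta-I)(P-2E)x=(2\Theta-I)\Big[\Big(I-\frac2\omega E\Big)y+\frac2{\omega^2}EMx\Big].$$

The sign matrix $2\Theta-I$ preserves the norm. Since $4/\omega\le\min\{\tau,1/L\}$,

$$\Big\|I-\frac2\omega E\Big\|\le\frac12\Big\|I-\frac4\omega R_\Theta\Big\|+\frac12\Big\|I-\frac4\omega\Theta J\Big\|\le1-\frac{2\mu}\omega .$$

By (9), the remaining term has norm at most $4(\kappa+2L)\|M\|\,\|y\|/\omega^2\le\mu\|y\|/\omega$. Adding these bounds proves (10). $\square$

**Theorem 2.** *Let the splitting be stable, and let $\Phi$ be continuous but not necessarily diagonal. Suppose that there are $\ell>0$ and $b\in R^n$ such that, for every $u\in R^n$,*

$$F(u)\ge(A+J)u+b\quad\text{for some }J\in\mathcal J(\ell). \tag{11}$$

*Put $\beta=2\|b\|/\mu$.*

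*(a) Problem (1) has a solution $u^*$. For $\Omega=\omega I$ with $\omega\ge\bar\omega(\ell)$, every sequence generated by Method 1 is bounded.*

*(b) Suppose also that there is $L\ge\ell$ such that, whenever $\|u-u^*\|\le6\beta$, (7) holds with $z=u^*$, $c=0$ and some $J\in\mathcal J(L)$. Then, for $\Omega=\omega I$ with $\omega\ge\bar\omega(L)$,*

$$\|u^k-u^*\|\le12\Big(1-\frac\mu\omega\Big)^k\|u^0-u^*\|\qquad(u^0\in R^n,\ k\ge0). \tag{12}$$

*Proof.* Write $p=p_\omega$ and $\rho=1-\mu/\omega$.

(a) Lemma 4 with $z=0$ and $c=b$ gives

$$p(T(u))-\beta\le\rho\,(p(u)-\beta)\qquad(u\in R^n). \tag{13}$$

Hence all sequences are bounded, and $T$ maps $\{u:p(u)\le\beta\}$ into itself. Brouwer's theorem yields a fixed point. By (13), every fixed point $u^*$ satisfies $p(u^*)\le\beta$.

(b) Put $E_k=p(u^k-u^*)$. From (13) and $p(u^*)\le\beta$ we obtain

$$E_k\le2\beta+\rho^k(p(u^0)-\beta)\le2\beta+\rho^kE_0 .$$

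If $E_k>3\beta$, this implies $E_k\le3\rho^kE_0$. If $E_k\le3\beta$, then $\|u^k-u^*\|\le6\beta$, and Lemma 4 with $z=u^*$ gives $E_{k+1}\le\rho E_k$.

Let $m$ be the first index with $E_m\le3\beta$, and let $m=\infty$ if there is none. For $k<m$ we have $E_k\le3\rho^kE_0$. If $m=0$, then $E_k\le\rho^kE_0$ for all $k$. If $0<m\le k$, then

$$E_k\le\rho^{k-m}E_m\le\rho^{k-m}E_{m-1}\le3\rho^{k-1}E_0\le4\rho^kE_0 .$$

Together with (9), these bounds prove (12). $\square$

For monotone sources we obtain a necessary and sufficient condition. Part (a) below uses the classical device of vanishing, nonsummable steps (cf. [19]).

**Theorem 3.** *Let the splitting be stable, and let $\Phi$ be a monotone source. Then (1) has a unique solution $u^*$, and the following statements hold.*

*(a) Let $0<\gamma_0\le\gamma_1\le\cdots$, with $\gamma_k\to\infty$ and $\sum_k1/\gamma_k=\infty$. If step $k$ of Method 1 uses $\Omega=\gamma_kI$, then $u^k\to u^*$ for every $u^0$.*

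*(b) For fixed parameters, the following are equivalent:*

- *(i) $\Phi_i$ is calm at $u_i^*$ for every $i$ with $u_i^*>0$;*
- *(ii) estimate (12) holds for $\Omega=\omega I$ and all sufficiently large $\omega$;*
- *(iii) for some positive diagonal $\Omega$ with $\Omega+M$ nonsingular, there are $C>0$ and $\rho\in(0,1)$ such that $\|u^k-u^*\|\le C\rho^k\|u^0-u^*\|$ for all $k$ and all $u^0$ near $u^*$.*

*Proof.* By (3) and monotonicity, (11) holds with $b=F(0)$ and the diagonal matrix $J$ given by

$$J_{ii}=\ell\ \text{ if }u_i<0,\qquad J_{ii}=0\ \text{ otherwise}. \tag{14}$$

Hence a solution $u^*$ exists. Uniqueness will follow from (a), because a sequence started at any solution is constant.

(a) For $2\|M\|\le\gamma\le\gamma'$, (9) gives

$$p_{\gamma'}(x)\le\big(1+2\|M\|(1/\gamma-1/\gamma')\big)\,p_\gamma(x).$$

Therefore, for large $k$, the norms $V_k=\exp(2\|M\|/\gamma_k)\,p_{\gamma_k}$ satisfy $V_{k+1}\le V_k$ and $p_{\gamma_k}\le V_k\le3p_{\gamma_k}$.

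Suppose that (7) holds at every $u^k$, with a fixed $z\ge0$, matrices $J_k\in\mathcal J(L)$ and vectors $c_k$ with $\|c_k\|\le\eta$. For large $k$, Lemma 4 then gives

$$V_{k+1}(u^{k+1}-z)-\frac{6\eta}\mu\le\Big(1-\frac\mu{\gamma_k}\Big)\Big(V_k(u^k-z)-\frac{6\eta}\mu\Big).$$

Since $\sum_k1/\gamma_k=\infty$, it follows that

$$\limsup_{k\to\infty}\|u^k-z\|\le12\eta/\mu. \tag{15}$$

Taking $z=0$ and using (11) shows that $\{u^k\}$ is bounded.

Now let $\varepsilon>0$. By continuity and boundedness, there is $L>0$ such that

$$|\Phi(u^k)-\Phi(u^*)|\le L|u^k-u^*|+\varepsilon\mathbf 1\qquad\text{for all }k.$$

By monotonicity, we can write $\Phi(u^k)-\Phi(u^*)=J_k(u^k-u^*)+c_k$, where $J_k$ is diagonal, $0\le J_k\le LI$ and $|c_k|\le\varepsilon\mathbf 1$. The vector $F(u^*)$ is nonnegative and vanishes in the rows with $u_i^*>0$, so (7) holds with $z=u^*$. Apply (15) with $\eta=\varepsilon\|\mathbf 1\|$ and let $\varepsilon\to0$. This gives $u^k\to u^*$.

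(b) Assume (i), and let $\|u-u^*\|\le6\beta$. We define a diagonal matrix $J$. If $u_i^*=0$, take $J_{ii}$ from (14). If $u_i^*>0$, take

$$J_{ii}=\frac{\Phi_i(u_i)-\Phi_i(u_i^*)}{u_i-u_i^*},$$

with $J_{ii}=0$ when $u_i=u_i^*$. These quotients are nonnegative, and by calmness and continuity they are bounded on the ball under consideration. Thus the hypothesis of Theorem 2(b) holds, and (ii) follows. Clearly (ii) implies (iii).

Assume (iii). The case $k=1$ and (6) give

$$\min\{\Omega u,F(u)\}=\tfrac12P(u-T(u))=O(\|u-u^*\|).$$

Let $u_i^*>0$, and obtain $u$ from $u^*$ by adding a small $t$ to the $i$th entry. Since $F_i(u^*)=0<\omega_iu_i^*$, the $i$th entry of the minimum is

$$F_i(u)=a_{ii}t+\Phi_i(u_i^*+t)-\Phi_i(u_i^*).$$

This is $O(|t|)$, which proves (i). $\square$

Condition (i) holds for every $q$ when the $\Phi_i$ are differentiable on $(0,\infty)$. Thus (12) applies to $\exp(t)$ and to $t_+^p$ for all $p>0$. For $p<1$, the infinite slope at the origin does no harm, even if the solution has zero entries. The required size of $\omega$ depends on the problem, but not on $u^0$.

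Theorem 2 also covers some coupled sources.

**Corollary 1.** *Let $A$, $M$ and $v$ be as in Lemma 3(a). Let $\Phi:R^n\to R^n$ be continuously differentiable and bounded below, but not necessarily diagonal. Suppose that, for all $u$, $\Phi'(u)$ has a nonnegative diagonal and $\langle\Phi'(u)\rangle v\ge0$. Then (1) has a unique solution, and (12) holds in the norm $\|\cdot\|_v$ for all sufficiently large $\omega$.*

*Proof.* Condition (11) holds with $J=0$ and $b_i=q_i+\inf\Phi_i$. For Theorem 2(b), take

$$J=\int_0^1\Phi'(u^*+t(u-u^*))\,dt.$$

It satisfies $J_{ii}v_i\ge\sum_{j\ne i}|J_{ij}|v_j$. For $u$ in a bounded set, its diagonal entries are at most some $L\ge\ell$. Hence $|I-\Theta J/L|v\le v$ for all $\Theta\in\mathcal D$, that is, $J\in\mathcal J(L)$. This gives (12), which implies uniqueness. $\square$

For $v=\mathbf 1$, an example is the upwind quadratic gradient term $\Phi_i(u)=\sum_jc_{ij}(u_i-u_j)_+^2$ with $c_{ij}\ge0$.

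We now turn to explicit conditions. Let $\Omega$ be positive diagonal and let $D=\operatorname{diag}(d_i)\ge0$. Define $Z$-matrices $G$, $H_1$ and $H_2$ by

$$\begin{aligned}
G_{ii}&=\min\{\omega_i,m_{ii}\}, & G_{ij}&=-|m_{ij}|,\\
(H_s)_{ii}&=\min\{a_{ii},\ \omega_i+n_{ii}-sd_i\},\qquad & (H_s)_{ij}&=-\max\{|a_{ij}|,|n_{ij}|\},
\end{aligned}$$

where $i\ne j$ and $s=1,2$. The vector $w$ below plays the part of a supersolution in the theory of monotone iterations [20], although $T$ need not preserve order.

**Theorem 4.** *Let $A=M-N$, and suppose that*

- *(i) $Gv>0$ and $H_1v>0$ for some $v>0$;*
- *(ii) $w\ge0$ satisfies $Gw\ge0$ and either $H_1w+\Phi(0)+q\ge0$ or $H_2w+\Phi(w)+q\ge0$;*
- *(iii) each $\Phi_i$ is continuous and nondecreasing on $R$, and Lipschitz continuous with constant $d_i$ on $(-\infty,w_i]$.*

*Then $P$ is an $H_+$-matrix, (1) has a unique solution $u^*$, and Method 1 converges to $u^*$ for every $u^0\in R^n$. More precisely, put*

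$$\rho=1-2\min_i\frac{\min\{(Gv)_i,(H_1v)_i\}}{(\langle P\rangle v)_i},\qquad w^k=w+\rho^k\big\|(|u^0|-w)_+\big\|_v\,v .$$

*Then $0\le\rho<1$, $u^*\le w$, $|u^k|\le w^k$, and*

$$\|u^{k+1}-u^*\|_v\le\rho\,\|u^k-u^*\|_v+2\big\|\langle P\rangle^{-1}\big(\Phi(w^k)-\Phi(w)\big)\big\|_v. \tag{16}$$

*Proof.* By (i), $m_{ii}>0$ and $\langle P\rangle v\ge Gv>0$. Hence $P$ is an $H_+$-matrix and $\rho<1$.

For a diagonal $J$ with $0\le J\le D$, let $H^J$ have the same off-diagonal entries as $H_1$, and the diagonal entries $\min\{a_{ii}+J_{ii},\ \omega_i+n_{ii}-J_{ii}\}$. Then

$$H^J\ge H_1,\qquad H^J-J\ge H_2, \tag{17}$$

$$|M-\Omega|=\langle P\rangle-2G,\qquad|P-2A-2J|=\langle P\rangle-2H^J. \tag{18}$$

On the diagonal, (18) follows from $|a-b|=a+b-2\min\{a,b\}$. Off the diagonal, the second identity follows from $m_{ij}=a_{ij}+n_{ij}$ and $|a+b|+|a-b|=2\max\{|a|,|b|\}$. Consequently,

$$|M-\Omega|\,v\le\rho\langle P\rangle v,\qquad|P-2A-2J|\,v\le\rho\langle P\rangle v. \tag{19}$$

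In particular, $\rho\ge0$.

We claim that, for every $s\ge0$,

$$|u|\le w+sv\quad\Longrightarrow\quad|T(u)|\le w+\rho sv. \tag{20}$$

Let $y=0$ in the first case of (ii), and $y=w$ in the second. Define a diagonal $J$ by $J_{ii}=d_i$ if $u_i<y_i$, and $J_{ii}=0$ otherwise. By (iii), $\Phi(u)\ge\Phi(y)+J(u-y)$. With $c=\Phi(y)+q-Jy$, we therefore have

$$F(u)\ge(A+J)u+c,\qquad H^Jw+c\ge0,$$

where the second inequality comes from (ii) and (17). By (6),

$$(M-\Omega)u\le P\,T(u)\le\max\{(M-\Omega)u,\ (P-2A-2J)u-2c\}.$$

Using (18) and (19), we obtain

$$\begin{aligned}
|P\,T(u)|&\le\max\{|M-\Omega|\,|u|,\ |P-2A-2J|\,|u|-2c\}\\
&\le\langle P\rangle(w+\rho sv)-2\min\{Gw,\ H^Jw+c\}\\
&\le\langle P\rangle(w+\rho sv).
\end{aligned}$$

Since $|P^{-1}|\le\langle P\rangle^{-1}$, this proves (20).

For $s=0$, (20) shows that $T$ maps the box $\{u:|u|\le w\}$ into itself. Brouwer's theorem gives a solution $u^*$ with $0\le u^*\le w$. Induction in (20) gives $|u^k|\le w^k$.

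Put $e^k=u^k-u^*$ and $\tilde u=\min\{u^k,w\}$. Each $\tilde u_i$ lies between $u_i^*$ and $u_i^k$, and both $\tilde u_i$ and $u_i^*$ are at most $w_i$. Hence $\Phi(\tilde u)-\Phi(u^*)=Je^k$ for a diagonal $J$ with $0\le J\le D$. The remainder $c=\Phi(u^k)-\Phi(\tilde u)$ satisfies

$$0\le c\le\Phi(w^k)-\Phi(w).$$

Since $F(u^k)=F(u^*)+(A+J)e^k+c$, condition (7) holds with $z=u^*$. By (8) and (19),

$$|Pe^{k+1}|\le\rho\|e^k\|_v\langle P\rangle v+2\big(\Phi(w^k)-\Phi(w)\big).$$

Multiplying by $\langle P\rangle^{-1}$ gives (16). The last term of (16) tends to zero by continuity, so $e^k\to0$. Starting the method at any solution shows that $u^*$ is unique. $\square$

If $|u^0|\le w$, for instance if $u^0=0$, the last term of (16) vanishes and the error contracts by the factor $\rho$ at every step. If each $\Phi_i$ is Hölder continuous at $w_i$, that term decays geometrically, and the convergence is $R$-linear for every $u^0$.

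**Corollary 2.** *Let $A=M-N$ be an $H$-splitting of an $H_+$-matrix, and put $K=\langle M\rangle-|N|$. Assume hypothesis (iii) of Theorem 4, with $w$ and $\Omega$ as in one of the following cases:*

- *(a) $w=K^{-1}(-F(0))_+$ and $\Omega\ge\hat D+D$;*
- *(b) $Kw\ge0$, $Kw+\Phi(w)+q\ge0$ and $\Omega\ge\hat D+2D$;*
- *(c) $K-D$ is an $M$-matrix, $w=(K-D)^{-1}(-F(0))_+$ and $\Omega\ge\hat D$.*

*Then all conclusions of Theorem 4 hold.*

*Proof.* By the proof of Lemma 3, $m_{ii}>0$. Hence $K_{ii}=m_{ii}-|n_{ii}|\le\min\{a_{ii},m_{ii}\}$. Off the diagonal, $\max\{|a_{ij}|,|n_{ij}|\}\le|m_{ij}|+|n_{ij}|$.

Thus $\Omega\ge\hat D$ implies $G\ge K$ and $H_1\ge K-D$, while $\Omega\ge\hat D+sD$ implies $H_s\ge K$. Also, $H_1\ge H_2$, and $w\ge0$ in all three cases. Hypotheses (i) and (ii) follow, with $v=K^{-1}\mathbf 1$ in (a) and (b), and $v=(K-D)^{-1}\mathbf 1$ in (c). $\square$

Case (c) contains the theorem of Xie and Xu, since (2) implies (iii) for every $w$. In cases (a) and (b), one first finds $w$, then reads off $D$, and finally chooses $\Omega$. No smallness of $D$ is required.

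For diagonal $M$, the condition on $\Omega$ can be made exact. Let $A$ be an $H_+$-matrix and let $\Phi$ be a monotone source. Denote by $\bar u$ the solution of the *comparison problem*, which is (1) with $A$ replaced by $\langle A\rangle$. It exists and is unique by Lemma 3(a) and Theorem 3, and it equals $u^*$ if $A$ is an $M$-matrix. Call the pair $(\Phi,q)$ *$D$-admissible* if $\Phi$ is a monotone source and each $\Phi_i$ is Lipschitz continuous with constant $d_i$ on $(-\infty,\bar u_i]$.

**Theorem 5.** *Let $A$ be an $H_+$-matrix, let $M$ and $\Omega$ be positive diagonal with $\Omega+M\ge\hat D$, and let $D\ge0$ be diagonal. Method 1 converges for every $D$-admissible pair and every initial vector if and only if*

$$\Omega+M\ge2(\hat D+D). \tag{21}$$

*If (21) fails, the method has an orbit of period two for a $D$-admissible pair with convex, continuously differentiable $\Phi_i$.*

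*Proof.* If (21) holds, then $G$ is positive diagonal and $H_1=H_2=\langle A\rangle$. Theorem 4 applies with $v=\langle A\rangle^{-1}\mathbf 1$ and $w=\bar u$.

Suppose that (21) fails in row $i$, and put $h=2/(\omega_i+m_{ii})$. Then $ha_{ii}\le2$ and $h(a_{ii}+d_i)>1$. Hence there is $d\in[0,d_i]$ with

$$\lambda:=h(a_{ii}+d)-1\in(0,1].$$

For $\eta\in(0,1)$, define

$$\Phi_i(t)=dt+\frac{1-\lambda^2}{h\lambda^2\eta}\,(t-1)_+^2,\qquad q_i=-(a_{ii}+d).$$

For $j\ne i$, put $\Phi_j=0$ and $q_j=2|a_{ji}|$. The $i$th unit vector $\xi$ solves both (1) and the comparison problem, so this pair is $D$-admissible.

For $0\le t\le2$ and $j\ne i$, we have $F_j(t\xi)\ge0$. Since $P$ is diagonal, (6) gives

$$T(t\xi)=\big(t-h\min\{\omega_it,F_i(t\xi)\}\big)\xi .$$

By direct substitution,

$$hF_i((1-\eta)\xi)=-(1+\lambda)\eta,\qquad hF_i((1+\lambda\eta)\xi)=(1+\lambda)\eta .$$

For small $\eta$, the minimum equals $F_i$ at both points. Thus $T$ interchanges $(1-\eta)\xi$ and $(1+\lambda\eta)\xi$. $\square$

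In particular, let $A$ be an $M$-matrix and let the $\Phi_i$ be convex, nondecreasing and differentiable. Then the Jacobi version converges from every initial vector as soon as

$$\Omega\ge\hat D+2\Phi'(u^*).$$

This condition involves the derivative only at the solution.

## 4. Numerical Examples

We apply the theorems to three problems. For comparison, we recall the modulus-based method with an auxiliary variable [4, 5]. Its scaling parameter can be removed by rescaling $x$, so we omit it.

**Method 2.** Choose $x^0\in R^n$. For $k\ge0$, put $u^k=x^k_+$ and solve

$$(\Omega+M)x^{k+1}=Nx^k+(\Omega-A)|x^k|-2\big(q+\Phi(u^k)\big).$$

**Problem 1.** Let $n=1$, $A=M=1$, $\Phi(t)=t_+^2$ and $q=-2$, so that $u^*=1$. By Theorem 5 with $d_1=2$, Method 1 converges globally for every $\omega\ge5$.

With the same splitting, Method 2 converges globally for no $\omega\ge0$. Its iteration map is

$$g(x)=\frac{(\omega-1)|x|+4-2x_+^2}{\omega+1},$$

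and there are three cases.

- If $\omega>1$, then $g(g(x))\sim2(\omega-1)x^2/(\omega+1)^2$ as $x\to+\infty$. Hence $u^{2k}\to\infty$ for large $x^0$.
- If $\omega=1$, then $g$ interchanges $2$ and $-2$.
- If $0\le\omega<1$, then $g'(1)<-1$, so an orbit that converges to $1$ must reach $1$ exactly. Since $g$ is at most two-to-one, only countably many orbits do so.

Thus Theorem 3(b) does not hold for Method 2. Table 1 lists the first iterates of both methods.

**Table 1:** Rounded iterates for Problem 1 with $\omega=5$.

| $k$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| Method 1, $u^k$ | 10 | −6.667 | 4.444 | −2.955 | 1.970 | 0.6865 | 0.9672 | 0.9996 |
| Method 2, $x^k$ | 10 | −26 | 18 | −95.33 | 64.22 | −1331 | 888.2 | $-2.62\times10^5$ |

**Problem 2.** Let $A=I\otimes B+B\otimes I$, where $B=\operatorname{tridiag}(-1,2,-1)$ has order $m$. Let $\Phi_i(t)=\sigma\exp(t)$ with $\sigma>0$, and let $q$ be arbitrary. For $M=A$, and for the Jacobi and Gauss–Seidel splittings, we have $K=A$. Put

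$$Q=\max\{\sigma,-q_1,\dots,-q_n\},\qquad w=\ln(Q/\sigma)\,\mathbf 1 .$$

Then $Aw\ge0$ and $\Phi(w)+q\ge0$, and we may take $D=QI$. By Corollary 2(b), Method 1 converges $R$-linearly from every initial vector whenever $\Omega\ge(4+2Q)I$. No finite $D$ satisfies (2) for this problem.

**Problem 3.** The two test problems of [9] have $A=I\otimes B+B\otimes I$ with $m\ge10$, where $B=\operatorname{tridiag}(-1,2,-1)$ or $B=\operatorname{tridiag}(-1.5,2,-0.5)$. The sources are $t/(1+t)$, which we continue by zero to $t<0$, and $\arctan t$. In both cases the least Lipschitz constant is $1$.

The smallest eigenvalues of the two $M$-matrices $A$ are

$$4-4\cos\frac{\pi}{m+1}\qquad\text{and}\qquad4-2\sqrt3\cos\frac{\pi}{m+1}.$$

Both are less than $1$, so $A-I$ is not an $M$-matrix. Since $K-D\le A-I$, condition (2) fails for every $H$-splitting.

Now take $\Omega=4I$, as in the experiments of [9], together with $D=I$ and the SOR splitting with parameter $0<\alpha\le0.8$. Then $m_{ii}=4/\alpha$ and $\omega_i+n_{ii}-d_i=4/\alpha-1\ge4$. Hence $G\ge A$ and $H_1=A$. Theorem 4, with $v=A^{-1}\mathbf 1$ and $w=A^{-1}(-q)_+$, proves global convergence for every $m$.

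## 5. Conclusions

The modulus-based method of Xie and Xu does not need a globally Lipschitz source term. For stable splittings and monotone sources, calmness at the positive components of the solution is exactly what a uniform linear estimate with a fixed parameter requires, and slowly increasing parameters give convergence without it. For $H$-splittings of $H_+$-matrices, a suitable parameter can be computed from slope bounds on half-lines.

Two limitations remain. The factor $1-\mu/\omega$ is close to one when $\omega$ has to be large, and we have proved exactness of the parameter range only for diagonal $M$. Finding the exact range for triangular splittings is a natural next problem.
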